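\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{titlesec}

\titleformat*{\section}{\large\bfseries}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\renewcommand{\d}{{\rm d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Failure of the $L^1$ strong law for\\ randomly shifted multivariate\\ Halton, Faure and Sobol' sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
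We prove that in every dimension $d\geq 2$ the strong law of large numbers fails on $L^1$ for Cranley-Patterson rotations of Halton, Faure and Sobol' sequences and for digitally shifted Halton sequences, although these methods converge in mean for every integrable function.
The estimates can be almost surely unbounded even if the integrand belongs to $L(\log L)^\alpha$ for all $\alpha<1$.
Moreover, for a dense $G_\delta$ set of integrands in $L^1$, the median of any fixed number of independent replications is almost surely unbounded.
\end{abstract}

\textbf{Classification:} 65C05; 65D30; 60F15; 11K36.

\section{Introduction}

A simple way to turn a deterministic sequence $(x_i)_{i\geq 0}$ in $[0,1)^d$ into an unbiased estimator of
\[
I(f)=\int_{[0,1]^d} f(x)\,\d x
\]
is to move all of its points by one uniformly distributed random vector $U$. This gives the method
\begin{equation}\label{eq:method}
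S_nf=\frac1n\sum_{i=0}^{n-1} f(U\oplus x_i),\qquad n\in\N .
\end{equation}
For a \emph{Cranley-Patterson rotation} \cite{CP}, the operation $\oplus$ is addition modulo $1$ in each coordinate. For a \emph{digital shift}, each coordinate is expanded in the base that the sequence uses for it, and digits are added without carry. The classical choices of $(x_i)$ are the low-discrepancy sequences of Halton \cite{Halton}, Faure \cite{Faure} and Sobol' \cite{Sobol}.

Hofstadler and Rudolf \cite[Theorem~2.1 and Example~2.8]{HR} showed that methods of this kind are consistent in mean, that is,
\begin{equation}\label{eq:mean}
\lim_{n\to\infty}\E\,|S_nf-I(f)|=0\qquad\text{for all } f\in L^1[0,1]^d .
\end{equation}
A user who draws $U$ once and keeps adding points relies on the strong law of large numbers (SLLN),
\begin{equation}\label{eq:slln}
\P\Big[\lim_{n\to\infty}S_nf=I(f)\Big]=1 .
\end{equation}
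Independent sampling has this property for every integrable $f$. It is natural to expect the same from points that are individually uniform and collectively much better distributed than independent ones.

We show that this expectation is wrong. Let $d\geq2$ and let \eqref{eq:method} be one of the following methods:
\begin{itemize}
\item[1)] a Cranley-Patterson rotation of the Sobol' sequence or of a Faure sequence,
\item[2)] a Cranley-Patterson rotation of a Halton sequence in pairwise coprime bases,
\item[3)] a digital shift of a Halton sequence in pairwise coprime bases.
\end{itemize}
Then there is an integrable $f\geq0$ with
\[
\P\Big[\limsup_{n\to\infty}S_nf=\infty\Big]=1 .
\]
Given any non-decreasing $\psi\geq1$ with $\psi(y)=o(\log y/\log\log y)$, we can even arrange that $f\psi(f)$ is integrable. The divergence occurs along the powers of the first base, so for Sobol' points it occurs along the recommended sample sizes $2^l$. In the remaining cases, namely $d=1$ and digitally shifted Faure or Sobol' sequences, a classical martingale argument gives \eqref{eq:slln} on all of $L^1$. Thus the validity of the SLLN on $L^1$ is decided for the three families and both randomizations, see Corollary~\ref{cor:main}.

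In \cite[Proposition~3.4]{HR} almost sure convergence is obtained, for $f\in L^p$ with $p>1$ and under a variance bound, by passing to the median of a fixed number of independent replications. We prove that this device cannot repair the methods 1)--3) on $L^1$. For a generic integrable function, in the sense of Baire category, the median is almost surely unbounded for every fixed number of replications.

Let us relate these results to earlier work. Owen and Rudolf \cite{OR} proved \eqref{eq:slln} on $L^p$, $p>1$, for $(t,d)$-sequences under nested uniform scrambling, see also the survey \cite{Owen}. They point out that the variance bound behind their proof is not available for digital shifts and Cranley-Patterson rotations. For rotated point sets that are not nested, counterexamples are classical. Rudin \cite{Rudin} showed that shifted Riemann sums of a bounded function can diverge, and Karagulyan \cite{Kar} determined the exact Orlicz classes for certain subsequences of them. For nested Riemann sums, in contrast, Jessen \cite{Jessen} proved the SLLN on $L^1$, and for Kronecker sequences it follows from Birkhoff's ergodic theorem. To the best of our knowledge, no counterexample was known for the methods 1)--3).

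The closest results in spirit come from ergodic theory. Buczolich and Mauldin \cite{BM} proved that averages along the squares can diverge on $L^1$, and LaVictoire \cite{LaV} extended this to other arithmetic sequences. From them we take the idea of exploiting a non-uniform distribution that persists over a long range of sample sizes. The recursion in Lemma~\ref{lem:recursion}, in which the same mass is used at an early and at a late time, is adapted from a counterexample of Ornstein \cite{Orn} and its use by Tao \cite{Tao}. The new point is that the classical low-discrepancy sequences contain the required structure. If suitably many leading digits are deleted, they reproduce themselves, preceded by a few digits that are strongly dependent across two coordinates.

The paper is organized as follows. In Section~\ref{sec:div} we formalize this property, prove in Theorem~\ref{thm:main} that it implies divergence, and verify it for the methods 1)--3). Section~\ref{sec:median} treats the median. Two standard tools are collected in the appendix.

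\section{Almost sure divergence}\label{sec:div}

Only the first two coordinates enter the construction, so we describe the setting for $d=2$. Let $b_1,b_2\geq2$ be their bases and put $\cN=\{b_1^l: l\in\N_0\}$. For Cranley-Patterson rotations let $G=\R^2/\Z^2$. For digital shifts let
\[
G=(\Z/b_1\Z)^{\N}\times(\Z/b_2\Z)^{\N}
\]
be the group of pairs of digit sequences with the product topology. \emph{In the digital case we assume that $b_1$ and $b_2$ are coprime.} In both cases $G$ is a compact metrizable abelian group, whose operations we denote by $\oplus$ and $\ominus$. Up to null sets we identify $G$ with $[0,1)^2$ and its Haar measure $\lambda$ with the Lebesgue measure. Integrals and norms on powers of $G$ refer to the Haar measure unless another measure is indicated.

For $a=(a_1,a_2)\in\N_0^2$ let $T^a\colon G\to G$ delete the first $a_1$ digits of the first coordinate and the first $a_2$ digits of the second. This is a continuous homomorphism that preserves $\lambda$. On the torus it is coordinatewise multiplication by $(b_1^{a_1},b_2^{a_2})$. Conversely, for $m=b_1^t$ and
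\[
e=(e_1,e_2)\in E_m:=\{0,\dots,m-1\}\times\{0,\dots,b_2-1\}
\]
we prepend $t$ digits to the first coordinate and one digit to the second by setting
\[
e\star x=\Big(\frac{e_1+x^{(1)}}{m},\frac{e_2+x^{(2)}}{b_2}\Big),\qquad x=(x^{(1)},x^{(2)}).
\]
The map $x\mapsto e\star x$ is continuous at $\lambda$-almost every point of $G$, and $T^{(t,1)}(e\star x)=x$. Its range is called the \emph{cell} of $e$.

\begin{defn}\label{def:res}
Let $(x_i)_{i\geq0}$ be uniformly distributed in $G$, with each $x_i$ having finitely many non-zero digits. We call the sequence \emph{resonant} if for every $\eta\in(0,1/5]$ there are $t\in\N$ with $m=b_1^t\leq b_1b_2/\eta$ and a step function $\gamma\colon[0,1)\to E_m$ with the following properties.
\begin{itemize}
\item[(R1)] There are $n_v\in\cN$ and $a_v\in\N_0^2$, where $n_v$ and both entries of $a_v$ tend to infinity as $v\to\infty$, such that for each fixed $j\in\N_0$ we have
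\[
T^{a_v}x_{jn_v+i}=\gamma(i/n_v)\star x_j
\]
for all but $o(n_v)$ of the indices $i\in\{0,\dots,n_v-1\}$.
\item[(R2)] Let $\Theta$ be uniform on $[0,1)$ and $\zeta=(\zeta_1,\zeta_2)=\gamma(\Theta)$. Then $\zeta_1$ is uniform on $\{0,\dots,m-1\}$ and $\zeta_2$ is uniform on $\{0,\dots,b_2-1\}$. For all but at most $\eta m$ values of $\zeta_1$, the conditional law of $\zeta_2$ is a point mass.
\end{itemize}
A sequence in dimension $d\geq2$ is called resonant if its projection to the first two coordinates is resonant.
\end{defn}

\begin{thm}\label{thm:main}
Let $d\geq2$ and let $S_n$ be given by \eqref{eq:method} with a resonant sequence. Let $\psi\colon[0,\infty)\to[1,\infty)$ be non-decreasing with $\psi(y)=o(\log y/\log\log y)$ as $y\to\infty$. Then there is a measurable $f\colon[0,1]^d\to[0,\infty)$ such that
\[
\int_{[0,1]^d} f(x)\,\psi(f(x))\,\d x<\infty
\qquad\text{and}\qquad
\P\Big[\limsup_{n\to\infty,\ n\in\cN}S_nf=\infty\Big]=1 .
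\]
\end{thm}

The proof rests on three lemmas. In each of them the sequence is resonant, $\eta\in(0,1/5]$ is given, and $m,\gamma,\zeta$ are as in Definition~\ref{def:res}. Let $\nu$ be the law of $\zeta\star V$, where $V$ has law $\lambda$ and is independent of $\zeta$. For a bounded Borel function $F$ on $G^L$ and $0\leq l\leq L$ define
\[
P_lF(z_1,\dots,z_L)=\int_{G^l}F(z_1\oplus y_1,\dots,z_l\oplus y_l,z_{l+1},\dots,z_L)\,\d\nu^{\otimes l}(y).
\]
For $L=l=1$ we write $P$. These operators preserve positivity, integrals and continuity.

The first lemma says that the method can imitate $P_0,\dots,P_L$. With a view to Section~\ref{sec:median} we state it for several replications. Let $U_1,U_2,\dots$ be independent uniform shifts and let $S_n^{(s)}$ be the method \eqref{eq:method} with $U=U_s$.

\begin{lem}\label{lem:transfer}
Let $L\in\N_0$, $k\in\N$ and let $F\colon G^L\to[0,\infty)$ be continuous. Let $W_1,\dots,W_k$ be independent and uniform in $G^L$. Then there are continuous functions $f_r\colon G\to[0,\norm{F}_\infty]$, $r\in\N$, with $I(f_r)\to\int F$ such that for every $y\in\R$
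\[
\liminf_{r\to\infty}\P\Big[\sup_{n\in\cN,\ n\geq r}\ \min_{s\leq k}S_n^{(s)}f_r>y\Big]
\geq
\P\Big[\max_{0\leq l\leq L}\ \min_{s\leq k}P_lF(W_s)>y\Big].
\]
\end{lem}

\begin{proof}
We claim that there are continuous homomorphisms $H_r\colon G\to G^L$ and numbers $N_{r,0},\dots,N_{r,L}\in\cN$, all at least $r$, with the following properties as $r\to\infty$.
\begin{enumerate}[(a)]
\item For $0\leq l\leq L$, the empirical measure of the points $(x_i,H_rx_i)$, $0\leq i<N_{r,l}$, converges weakly to $\lambda\otimes\nu^{\otimes l}\otimes\delta_0^{\otimes(L-l)}$.
\item The law of $(U,H_rU)$ converges weakly to $\lambda^{\otimes(L+1)}$.
\end{enumerate}
For $L=0$ take $N_{r,0}=b_1^r$ and use uniform distribution. Suppose that the claim holds for $L$. With $D=T^{(t,1)}$ and $a_v,n_v$ from (R1), define
\[
H_{r,v}x=(T^{a_v}x,\ H_rDT^{a_v}x)\in G^{L+1},
\]
and put $N_{r,v,0}=b_1^r$ and $N_{r,v,l+1}=n_vN_{r,l}$ for $0\leq l\leq L$. We first let $v\to\infty$ and then $r\to\infty$, using Lemma~\ref{lem:weak}(i) at each step.

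For $i<N_{r,v,0}$ and large $v$ we have $H_{r,v}x_i=0$, since $x_i$ has finitely many non-zero digits. For this sample size the iterated limit in (a) is therefore $\lambda\otimes\delta_0^{\otimes(L+1)}$.

Next write the indices below $N_{r,v,l+1}$ as $jn_v+i$ with $0\leq j<N_{r,l}$ and $0\leq i<n_v$. Fix $j$ and $0\leq\theta<\theta'\leq1$. The indices with $\theta\leq i/n_v<\theta'$ form the difference of two initial segments of length $O(n_v)$, so the corresponding points become uniformly distributed as $v\to\infty$. Hence, for uniformly chosen $i$, the pair $(x_{jn_v+i},i/n_v)$ converges in law to an independent pair $(V,\Theta)$. By (R1), the empirical measure of the points $(x_i,H_{r,v}x_i)$, $i<N_{r,v,l+1}$, thus converges as $v\to\infty$ to the law of
\[
(V,\ \zeta\star x_J,\ H_rx_J),
\]
where $J$ is uniform on $\{0,\dots,N_{r,l}-1\}$ and $V,\zeta,J$ are independent. By (a) for $L$, this law converges as $r\to\infty$ to $\lambda\otimes\nu\otimes\nu^{\otimes l}\otimes\delta_0^{\otimes(L-l)}$, as required.

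Finally, $T^{a_v}U$ is uniform and independent of the deleted digits of $U$. So $(U,H_{r,v}U)$ converges in law to $(U,U',H_rDU')$, where $U'$ is an independent copy of $U$. We can write $U'=\zeta'\star V'$, where $V'=DU'$ is uniform in $G$ and $\zeta'$ is uniform on $E_m$ and independent of $V'$. By (b) for $L$, the law of $(U,\zeta'\star V',H_rV')$ converges to $\lambda^{\otimes(L+2)}$. Weak convergence is metrizable, so a sufficiently large choice of $v=v(r)$ proves the claim for $L+1$.

Now set $f_r=F\circ H_r$. By (b) we have $I(f_r)\to\int F$. Since $H_r$ is a homomorphism,
\[
S^{(s)}_{N_{r,l}}f_r=\frac1{N_{r,l}}\sum_{i<N_{r,l}}F(H_rU_s\oplus H_rx_i).
\]
The translates of $F$ are uniformly bounded and equicontinuous. By (a) and Lemma~\ref{lem:weak}(ii), the right-hand side equals $P_lF(H_rU_s)+o(1)$, uniformly in $U_s$. Together with (b) this shows that $\max_l\min_sS^{(s)}_{N_{r,l}}f_r$ converges in law to $\max_l\min_sP_lF(W_s)$. Lemma~\ref{lem:weak}(iii) finishes the proof.
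\end{proof}

The second lemma records two properties of $\nu$. It has a spectral gap, and yet $P$ can produce the indicator of a set with almost no waste of mass.

\begin{lem}\label{lem:gadget}
The following statements hold.
\begin{enumerate}[(i)]
\item There is $\rho\in(0,1)$, depending only on $b_1$ and $b_2$, such that $\norm{Pu}_2\leq\rho\norm{u}_2$ for all bounded Borel functions $u$ on $G$ with $\int u=0$.
\item There are a Borel set $B\subset G$ and continuous functions $g\colon G\to[0,1]$ and $h\colon G\to[0,b_1b_2\eta^{-3}]$ such that
\begin{gather*}
g=1\text{ on }G\setminus B,\qquad Ph=1\text{ on }B,\qquad Ph\leq1\text{ on }G,\\
\int h=\frac1{b_2},\qquad \int g\leq1-\frac1{b_2}+5\eta .
\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
For (i) it suffices, by Parseval's identity, to bound $|\int\chi\,\d\nu|$ for the non-trivial characters $\chi$ of $G$.

On the torus let $\chi$ have frequency $(\xi_1,\xi_2)\neq(0,0)$. If $\xi_2=0$, the integral vanishes, because the first marginal of $\nu$ is uniform. Otherwise, integration over the second coordinate of $V$ gives
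\[
\Big|\int\chi\,\d\nu\Big|\leq\frac{|\sin(\pi\xi_2/b_2)|}{\pi|\xi_2|/b_2}\leq\frac{\sin(\pi/b_2)}{\pi/b_2}<1 .
\]

In the digital case $\chi(\zeta\star V)=\chi_1(\zeta_1)\chi_2(\zeta_2)\chi_3(V)$, with characters $\chi_1,\chi_2,\chi_3$ of the three blocks of digits. The expectation vanishes if $\chi_3$ is non-trivial, and also if $\chi_1$ is the only non-trivial factor. In the remaining case $\chi_3$ is trivial and $\chi_2$ is not. For an independent copy $\zeta'$ of $\zeta$ we then have $\chi_2(\zeta_2)\neq\chi_2(\zeta_2')$ with probability at least $1/2$. The values of $\chi_1$ are $b_1$-th roots of unity, those of $\chi_2$ are $b_2$-th roots of unity, and $b_1,b_2$ are coprime. On this event, therefore,
\[
\chi_1(\zeta_1)\chi_2(\zeta_2)\overline{\chi_1(\zeta_1')\chi_2(\zeta_2')}
\]
is a $b_1b_2$-th root of unity different from $1$. Taking the expectation of the real part yields
\[
\Big|\int\chi\,\d\nu\Big|^2\leq\frac12+\frac12\cos\frac{2\pi}{b_1b_2}<1 .
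\]

We turn to (ii). On the cell of $e$ the measure $\nu$ has the constant density $mb_2\P[\zeta=e]\leq b_2$. By (R2), equality holds for at least $(1-\eta)m$ cells, which we call full. Their union $\Delta$ satisfies $\lambda(\Delta)\geq(1-\eta)/b_2$.

In the digital case the cells are open and closed, and they are the cosets of the cell of $(0,0)$. Let $h$ be $m$ times the indicator of that cell, let $B=\ominus\Delta$, and let $g=\one_{G\setminus B}$. Then $Ph(z)=m\P[\zeta=e]$ if $\ominus z$ lies in the cell of $e$, and all assertions follow.

On the torus the cells are rectangles with side lengths $1/m$ and $1/b_2$. Let $h$ be $1/b_2$ times the product of the symmetric triangular probability densities on $[-\eta/m,\eta/m]$ and $[-\eta/b_2,\eta/b_2]$. Then $\int h=1/b_2$ and $h\leq m\eta^{-2}\leq b_1b_2\eta^{-3}$. Moreover $Ph\leq b_2\int h=1$. For $\sigma\in\{\eta,2\eta\}$ let $\Delta_\sigma$ be the union of the rectangles $e\star[\sigma,1-\sigma]^2$ over all full cells, and set $B=\ominus\Delta_\eta$. For $z\in B$ the function $y\mapsto h(z\oplus y)$ is supported in the closure of a full cell, so that $Ph(z)=b_2\int h=1$. The compact set $\ominus\Delta_{2\eta}$ lies in the interior of $B$. Hence there is a continuous $g\colon G\to[0,1]$ that vanishes on this set and equals $1$ outside $B$. It satisfies
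\[
\int g\leq1-\frac{(1-\eta)(1-4\eta)^2}{b_2}\leq1-\frac{1-9\eta}{b_2}\leq1-\frac1{b_2}+5\eta .\qedhere
\]
\end{proof}

From now on let $c=(1-\rho)/(8b_2)$. The third lemma combines two copies of a function, weighted by $g$ and by $h$. Points outside $B$ see the first copy at an early time. Points in $B$ see the second copy at a late time, and in addition they receive some mass from the first one. Each such step raises the maximal function by a constant on average, while the integral hardly changes.

\begin{lem}\label{lem:recursion}
Let $K\in\N$, $L=2^K-1$ and $\eta\leq c/(15K)$. Then there is a continuous $F\colon G^L\to[0,\infty)$ with $\int F\leq\sqrt2$ and $\norm{F}_\infty\leq(1+b_1b_2\eta^{-3})^K$ such that, for $W$ uniform in $G^L$,
\[
\P\Big[\max_{0\leq l\leq L}P_lF(W)>cK\Big]\geq1-\frac{2}{c^3K}.
\]
\end{lem}

\begin{proof}
Take $B,g,h$ from Lemma~\ref{lem:gadget} and put $\beta=\lambda(B)$ and $\kappa=\int(g+h)$. From $\one_B\leq Ph$ and $\one_{G\setminus B}\leq g$ we obtain
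\[
\frac1{b_2}-5\eta\leq\beta\leq\frac1{b_2},\qquad
\norm{g-\one_{G\setminus B}}_1\leq5\eta,\qquad
1\leq\kappa\leq1+5\eta .
\]
In particular $\kappa^{2K}\leq e^{2c/3}\leq2$ and $1/(2b_2)\leq\beta\leq1/2$. The latter gives $(1-\rho)\beta(1-\beta)\geq2c$. By the spectral gap,
\begin{equation}\label{eq:leak}
\int_BPg\geq\int_BP\one_{G\setminus B}
=\beta(1-\beta)-\int(\one_B-\beta)P(\one_B-\beta)\geq2c .
\end{equation}
Similarly, $\int(P\one_{G\setminus B})^2\leq(1-\beta)^2+\rho^2\beta(1-\beta)\leq1-\beta-2c$. Replacing $\one_{G\setminus B}$ by $g$ increases the left-hand side by at most $10\eta$, and $\int(Ph)^2\leq1/b_2\leq\beta+5\eta$. Consequently
\begin{equation}\label{eq:contract}
\int(Pg)^2+\int(Ph)^2\leq1-2c+15\eta\leq1-c .
\end{equation}

Let $L_j=2^j-1$. We define continuous functions $F_j\geq0$ on $G^{L_j}$ by $F_0=1$ and
\[
F_{j+1}(z',z,z'')=g(z)F_j(z')+h(z)F_j(z''),\qquad z',z''\in G^{L_j},\ z\in G,
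\]
with the coordinates ordered as displayed. Then $\int F_j=\kappa^j$, and $F=F_K$ obeys the two stated bounds. Write $R_j=P_{L_j}F_j$. For $0\leq l\leq L_j$ we have
\begin{align}
P_lF_{j+1}(z',z,z'')&\geq g(z)\,P_lF_j(z'),\label{eq:early}\\
P_{L_j+1+l}F_{j+1}(z',z,z'')&=Pg(z)\,R_j(z')+Ph(z)\,P_lF_j(z'').\label{eq:late}
\end{align}
Take $l=L_j$ in \eqref{eq:late}, square and integrate. By \eqref{eq:contract} and $\int Pg\,Ph\leq1/2$, we get for $j<K$ that
\[
\int R_{j+1}^2\leq(1-c)\int R_j^2+2\kappa^{2j}\int Pg\,Ph\leq(1-c)\int R_j^2+2 .
\]
Since $R_0=1$, it follows that $\int R_j^2\leq2/c$ for all $j\leq K$.

Define functions $X_j$ on $G^{L_j}$ by $X_0=0$ and
\[
X_{j+1}(z',z,z'')=
\begin{cases}
X_j(z'), & z\notin B,\\
X_j(z'')+Pg(z)R_j(z'), & z\in B.
\end{cases}
\]
Using \eqref{eq:early} for $z\notin B$ and \eqref{eq:late} for $z\in B$, induction shows that $\max_lP_lF_j\geq X_j$ everywhere.

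Now let $z',z,z''$ be independent and uniform, and put
\[
Y_j=\one_B(z)\,Pg(z)\,R_j(z').
\]
Conditioning on $z$ shows that $X_{j+1}$ has the same law as $X_j(z'')+Y_j$, and these two summands are independent. Hence $X_K$ has the law of a sum of independent random variables distributed as $Y_0,\dots,Y_{K-1}$. By \eqref{eq:leak} we have $\E Y_j\geq2c\kappa^j\geq2c$, and $\E Y_j^2\leq\int R_j^2\leq2/c$. Chebyshev's inequality gives
\[
\P[X_K\leq cK]\leq\frac{2K/c}{(cK)^2}=\frac2{c^3K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:recursion} with $\eta=c/(15K)$ and then Lemma~\ref{lem:transfer} with $k=1$. For every sufficiently large $K$ we obtain a function $u_K\geq0$ of the first two coordinates with $I(u_K)\leq2$ and $\norm{u_K}_\infty\leq K^{4K}$ such that
\begin{equation}\label{eq:block}
\P\Big[\sup_{n\in\cN,\ n\geq K}S_nu_K>cK\Big]\geq1-\frac3{c^3K}.
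\end{equation}
The assumption on $\psi$ implies $\psi(K^{4K})=o(K)$. So we can choose large integers $K_1<K_2<\dots$ with $\psi(K_j^{4K_j})\leq K_j/j^3$. In particular $K_j\geq j^3$. The functions $w_j=j\,u_{K_j}/K_j$ satisfy
\[
I(w_j)\leq I(w_j\,\psi(w_j))\leq\frac2{j^2}.
\]
Thus $w_j\to0$ almost everywhere, and $f=\sup_jw_j$ is finite and attained outside a null set. On that null set we put $f=0$. It follows that
\[
I(f\psi(f))\leq\sum_{j}I(w_j\psi(w_j))<\infty .
\]
By \eqref{eq:block} and the Borel-Cantelli lemma, almost surely for all large $j$ there is an $n\in\cN$ with $n\geq K_j$ and $S_nf\geq S_nw_j>cj$.
\end{proof}

We now verify resonance for the methods 1)--3). Uniform distribution of these sequences, on the torus and in the digit group, is standard, see \cite{DP}.

\begin{example}[Faure and Sobol' sequences]\label{ex:faure}
Let $b_1=b_2=b$ be prime and let $G$ be the torus. To $i=\sum_li_lb^l$, written in base $b$, associate the polynomial $p_i(X)=\sum_li_lX^l$ over $\mathbb{F}_b$. For a polynomial $p$ with coefficients $c_l\in\{0,\dots,b-1\}$ put $\langle p\rangle=\sum_lc_lb^{-l-1}$. The first two generating matrices of the Faure sequence are the identity and the Pascal matrix modulo $b$. This means that its first two coordinates are
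\[
x_i=\big(\langle p_i(X)\rangle,\ \langle p_i(X+1)\rangle\big).
\]
For $b=2$ these are also the first two coordinates of the Sobol' sequence, whatever direction numbers are used in the later coordinates.

For every $\eta$ we take $m=b$ and $\gamma(\theta)=(\lfloor b\theta\rfloor,\lfloor b\theta\rfloor)$. Then (R2) holds with no exceptional values. To prove (R1), let
\[
Q=b^v,\qquad n_v=b^Q,\qquad a_v=(Q-1,Q-1).
\]
For $0\leq i<n_v$ we have $p_{jn_v+i}(X)=p_i(X)+X^Qp_j(X)$. Since $(X+1)^Q=X^Q+1$ over $\mathbb{F}_b$,
\[
p_{jn_v+i}(X+1)=p_i(X+1)+p_j(X+1)+X^Qp_j(X+1).
\]
Fix $j$ and let $v$ be so large that $\deg p_j<Q-1$. As $\deg p_i\leq Q-1$, the coefficient of $X^{Q-1}$ equals $i_{Q-1}=\lfloor bi/n_v\rfloor$ in both $p_{jn_v+i}(X)$ and $p_{jn_v+i}(X+1)$. The subsequent coefficients are those of $p_j(X)$ and $p_j(X+1)$, respectively. Hence $T^{a_v}x_{jn_v+i}=\gamma(i/n_v)\star x_j$ for all $i<n_v$, and the sequence is resonant.
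\end{example}

\begin{example}[Halton sequences]\label{ex:halton}
Let $b_1,b_2$ be coprime and let $G$ be either the torus or the digit group. The first two coordinates of the Halton sequence are $x_i=(\phi_1(i),\phi_2(i))$, where
\[
\phi_s\Big(\sum_li_lb_s^l\Big)=\sum_li_lb_s^{-l-1},\qquad i_l\in\{0,\dots,b_s-1\}.
\]
Deleting the first $\alpha$ digits of $\phi_s(i)$ gives $\phi_s(\lfloor i/b_s^\alpha\rfloor)$.

Given $\eta$, let $m=b_1^t$ be the smallest power of $b_1$ with $m\geq b_2/\eta$. Then $m\leq b_1b_2/\eta$. Put
\[
\gamma(\theta)=\big(m\,\phi_1(\lfloor m\theta\rfloor),\ b_2\,\phi_2(\lfloor b_2\theta\rfloor)\big).
\]
Here $\zeta_1$ and $\zeta_2$ are obtained by applying permutations to $\lfloor m\Theta\rfloor$ and $\lfloor b_2\Theta\rfloor$, so both are uniform. The first determines the second unless the corresponding interval of length $1/m$ contains a multiple of $1/b_2$ in its interior. This happens for at most $b_2-1\leq\eta m$ intervals, which proves (R2).

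By Dirichlet's approximation theorem there are integers $\alpha_v,\alpha'_v\geq t$, tending to infinity, such that $\omega_v=b_1^{\alpha_v}/b_2^{\alpha'_v}\to1$. Set $n_v=b_1^{\alpha_v}$ and $a_v=(\alpha_v-t,\alpha'_v-1)$. With $\theta=i/n_v$ we have
\[
T^{a_v}x_{jn_v+i}=\Big(\phi_1\big(mj+\lfloor m\theta\rfloor\big),\ \phi_2\big(\lfloor b_2\omega_v(j+\theta)\rfloor\big)\Big).
\]
The argument of $\phi_2$ equals $b_2j+\lfloor b_2\theta\rfloor$ unless $b_2\theta$ is within $b_2(j+1)|\omega_v-1|$ of an integer. For fixed $j$ this excludes $o(n_v)$ indices $i$. For all other indices the right-hand side is $\gamma(\theta)\star x_j$. So (R1) holds, and the sequence is resonant for both randomizations.

The same proof covers generalized Halton sequences in which each coordinate applies one fixed permutation, leaving $0$ unchanged, to all of its digits.
\end{example}

\begin{cor}\label{cor:main}
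Let $(S_n)_{n\in\N}$ be a Cranley-Patterson rotation or a digital shift of a Halton, Faure or Sobol' sequence in dimension $d$. Then \eqref{eq:slln} holds for all $f\in L^1[0,1]^d$ if and only if $d=1$ or the method is a digital shift of a Faure or Sobol' sequence. In all other cases the conclusion of Theorem~\ref{thm:main} holds.
\end{cor}

\begin{proof}
The negative statements follow from Theorem~\ref{thm:main} and Examples~\ref{ex:faure} and~\ref{ex:halton}. In the remaining cases the sequence has a single base $b$. For every $l$ its first $b^l$ points are distinct and form a subgroup with respect to $\oplus$. So Lemma~\ref{lem:jessen} applies.
\end{proof}

\begin{rem}
All methods in Corollary~\ref{cor:main} satisfy \eqref{eq:mean}. Indeed, $S_nf\to I(f)$ uniformly in $U$ whenever $f$ is continuous on the underlying $d$-dimensional group. Such functions are dense in $L^1$, so \cite[Theorem~2.1]{HR} applies. The corollary therefore shows that this transfer from a dense class to all of $L^1$ has no counterpart for almost sure convergence, even for the classical extensible equal-weight rules.
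\end{rem}

\begin{rem}
The function in Theorem~\ref{thm:main} is non-negative, so the divergence persists if one averages a fixed number of independent replications. It also persists if Sobol' points are generated in Gray code order, which only permutes the first $2^l$ points. On the other hand, the result is purely asymptotic, and the sample sizes in the proof are far beyond practical ones. Our construction does not reach $L\log L$, and we make no claim about the methods 1)--3) on this class or on $L^p$ with $p>1$.
\end{rem}

\section{Divergence of median modified methods}\label{sec:median}

For odd $k$ let
\[
S_{n,k}f=\operatorname{med}\{S_n^{(1)}f,\dots,S_n^{(k)}f\}
\]
be the median modification of \cite{HR}. Theorem~\ref{thm:main} does not decide whether it converges, because the sample sizes at which $S_nf$ is large depend on the shift. To make several replications large at the same time, we insert a much lighter copy of the construction between any two consecutive times of a given one. We keep the notation of Section~\ref{sec:div} and recall that $P_l$ depends on $\eta$.

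\begin{lem}\label{lem:nest}
Let the sequence be resonant. For all $k\in\N$ and $\delta>0$ there are $L\in\N$ and $\eta_0\in(0,1/5]$ with the following property. For every $\eta\in(0,\eta_0]$ there is a continuous $F\colon G^L\to[0,\infty)$ with $\int F\leq\delta$ and
\[
\P\Big[\max_{0\leq l\leq L}\ \min_{s\leq k}P_lF(W_s)>1\Big]\geq1-\delta,
\]
where $W_1,\dots,W_k$ are independent and uniform in $G^L$.
\end{lem}

\begin{proof}
For $k=1$ choose $K$ with $2/(c^3K)\leq\delta$ and divide the function from Lemma~\ref{lem:recursion} by $cK$.

Suppose that the statement holds for $k$. Let $L$ belong to the pair $(k,\delta/2)$, and let $L'$ belong to the pair $(1,\delta')$ with $\delta'=\delta/(2L+2)$. Let $\eta$ be at most the smaller of the two thresholds, and let $F$ and $F'$ be the corresponding functions. Arrange $(L+1)L'+L$ coordinates in the order
\[
w=(w^{(0)},z_1,w^{(1)},z_2,\dots,z_L,w^{(L)}),\qquad z_l\in G,\quad w^{(l)}\in G^{L'},
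\]
write $z=(z_1,\dots,z_L)$, and define
\[
\widetilde F(w)=F(z)+\sum_{l=0}^LF'(w^{(l)}).
\]
Then $\int\widetilde F\leq\delta$. For $0\leq l\leq L$ and $0\leq l'\leq L'$, positivity gives
\begin{equation}\label{eq:nest}
P_{l(L'+1)+l'}\widetilde F(w)\geq P_lF(z)+P_{l'}F'(w^{(l)}).
\end{equation}
Consider $k+1$ independent uniform points. With probability at least $1-\delta/2$ there is an $l$ such that the first term on the right of \eqref{eq:nest} exceeds $1$ at each of the first $k$ points. With probability at least $1-(L+1)\delta'=1-\delta/2$, for every $l$ there is an $l'$ such that the second term exceeds $1$ at the last point. If both events occur, then for some pair $(l,l')$ the left-hand side exceeds $1$ at all $k+1$ points.
\end{proof}

\begin{thm}\label{thm:median}
Let $d\geq2$ and let $S_n$ be given by \eqref{eq:method} with a resonant sequence, for instance by one of the methods 1)--3). Then there is a dense $G_\delta$ set $\mathcal{D}\subset L^1[0,1]^d$ such that for every $f\in\mathcal{D}$, almost surely and for all $k\in\N$,
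\[
\limsup_{n\to\infty,\ n\in\cN}\ \min_{s\leq k}S_n^{(s)}f=+\infty
\qquad\text{and}\qquad
\liminf_{n\to\infty,\ n\in\cN}\ \max_{s\leq k}S_n^{(s)}f=-\infty .
\]
In particular, for every $f\in\mathcal{D}$ and every odd $k$, the sequence $(S_{n,k}f)_{n\in\N}$ is almost surely unbounded from above and from below.
\end{thm}

\begin{proof}
For $j\in\N$ let
\[
\mathcal{O}_j=\Big\{f\in L^1[0,1]^d:\ \P\Big[\sup_{n\in\cN,\ n\geq j}\ \min_{s\leq j}S_n^{(s)}f>j\Big]>1-2^{-j}\Big\}.
\]
If $f\in\mathcal{O}_j$, then the defining inequality remains true when $n$ is restricted to a suitable finite set and the level $j$ is slightly increased. Since $\E|S_n^{(s)}u|\leq\norm{u}_1$ for all integrable $u$, Markov's inequality shows that $\mathcal{O}_j$ is open.

To see that $\mathcal{O}_j$ is dense, let $f_0$ be bounded and $0<\delta<2^{-j-1}$. Lemma~\ref{lem:nest} with $k=j$ and Lemma~\ref{lem:transfer} provide a function $u\geq0$ with $I(u)\leq2\delta$ and
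\[
\P\Big[\sup_{n\in\cN,\ n\geq j}\ \min_{s\leq j}S_n^{(s)}u>1\Big]\geq1-2\delta .
\]
Then $f_0+(j+\norm{f_0}_\infty)u$ belongs to $\mathcal{O}_j$, and its distance from $f_0$ in $L^1$ tends to zero with $\delta$.

By Baire's theorem, $\mathcal{D}=\bigcap_{j}\big(\mathcal{O}_j\cap(-\mathcal{O}_j)\big)$ is a dense $G_\delta$ set. Let $f\in\mathcal{D}$. By the Borel-Cantelli lemma, almost surely the event in the definition of $\mathcal{O}_j$ occurs for all large $j$, both for $f$ and for $-f$. This gives the two assertions.
\end{proof}

\begin{rem}
Drawing fresh independent shifts for each $n$ does not help. Let $f\in\mathcal{D}$ and $y>0$. Theorem~\ref{thm:median} and the first Borel-Cantelli lemma imply
\[
\sum_{n\in\cN}\P[S_{n,k}f>y]=\infty .
\]
With fresh shifts these events have the same probabilities and are independent, so almost surely infinitely many of them occur.
\end{rem}

\begin{rem}
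It matters that $k$ is fixed. Let $f\in L^1[0,1]^d$ and $\varepsilon>0$. By \eqref{eq:mean}, the probabilities $q_l=\P[|S_{b_1^l}f-I(f)|>\varepsilon]$ tend to zero. The median of $k_l$ replications has error larger than $\varepsilon$ with probability at most $(4q_l)^{k_l/2}$, see \cite[Lemma~3.1]{HR}. This is summable for odd $k_l\geq\log l$. Hence a number of replications of order $\log\log n$ restores almost sure convergence on $L^1$ along $\cN$.
\end{rem}

\appendix
\section{Auxiliary results}

We used the following standard facts on weak convergence. Parts (i) and (iii) are the mapping theorem and the portmanteau theorem, see \cite[Theorems~2.7 and~2.1]{Bill}. Part (ii) follows from the Arzel\`a-Ascoli theorem.

\begin{lem}\label{lem:weak}
Let $\mu_r$ and $\mu$ be probability measures on a compact metric space with $\mu_r\to\mu$ weakly.
\begin{enumerate}[(i)]
\item If a Borel map into a metric space is continuous $\mu$-almost everywhere, then the images of $\mu_r$ converge weakly to the image of $\mu$.
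\item The convergence $\int F\,\d\mu_r\to\int F\,\d\mu$ is uniform over every uniformly bounded and equicontinuous family of functions $F$.
\item For every open set $O$ we have $\liminf_r\mu_r(O)\geq\mu(O)$.
\end{enumerate}
\end{lem}

The positive cases of Corollary~\ref{cor:main} rest on a well known form of Jessen's theorem \cite{Jessen}. We include the short argument.

\begin{lem}\label{lem:jessen}
Let $(x_i)_{i\geq0}$ be uniformly distributed in a compact metrizable abelian group, and let $U$ be Haar distributed. Suppose that, for some integer $b\geq2$ and every $l$, the points $x_0,\dots,x_{b^l-1}$ are distinct and form a subgroup. Then \eqref{eq:method} satisfies the SLLN for every integrable $f$.
\end{lem}

\begin{proof}
Averaging over a finite subgroup is a conditional expectation, and the subgroups increase. Thus $(S_{b^l}|f|)_{l}$ is a reverse martingale. For $b^{l-1}<n\leq b^l$ we have $|S_nf|\leq b\,S_{b^l}|f|$. Doob's inequality therefore gives
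\[
\P\Big[\sup_n|S_nf|>y\Big]\leq\frac{b\norm{f}_1}{y},\qquad y>0 .
\]
Hence the set of $f$ that satisfy the SLLN is closed in $L^1$. By uniform distribution it contains the continuous functions, which are dense.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bill} P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{BM} Z.~Buczolich and R.~D. Mauldin, Divergent square averages, \emph{Ann. of Math.} 171 (2010), 1479--1530.

\bibitem{CP} R.~Cranley and T.~N.~L. Patterson, Randomization of number theoretic methods for multiple integration, \emph{SIAM J. Numer. Anal.} 13 (1976), 904--914.

\bibitem{DP} J.~Dick and F.~Pillichshammer, \emph{Digital Nets and Sequences}, Cambridge University Press, 2010.

\bibitem{Faure} H.~Faure, Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$), \emph{Acta Arith.} 41 (1982), 337--351.

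\bibitem{Halton} J.~H. Halton, On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, \emph{Numer. Math.} 2 (1960), 84--90.

\bibitem{HR} J.~Hofstadler and D.~Rudolf, Consistency of randomized integration methods, \emph{J. Complexity} 76 (2023), 101740; arXiv:2203.17010.

\bibitem{Jessen} B.~Jessen, On the approximation of Lebesgue integrals by Riemann sums, \emph{Ann. of Math.} 35 (1934), 248--251.

\bibitem{Kar} G.~A. Karagulyan, On Riemann sums and maximal functions in $\R^n$, arXiv:0803.4392, 2008.

\bibitem{LaV} P.~LaVictoire, Universally $L^1$-bad arithmetic sequences, \emph{J. Anal. Math.} 113 (2011), 241--263.

\bibitem{Orn} D.~Ornstein, On the pointwise behavior of iterates of a self-adjoint operator, \emph{J. Math. Mech.} 18 (1968/69), 473--477.

\bibitem{Owen} A.~B. Owen, Randomized quasi-Monte Carlo integration, arXiv:2608.17143, 2026.

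\bibitem{OR} A.~B. Owen and D.~Rudolf, A strong law of large numbers for scrambled net integration, \emph{SIAM Rev.} 63 (2021), 360--372.

\bibitem{Rudin} W.~Rudin, An arithmetic property of Riemann sums, \emph{Proc. Amer. Math. Soc.} 15 (1964), 321--324.

\bibitem{Sobol} I.~M. Sobol', On the distribution of points in a cube and the approximate evaluation of integrals, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), no.~4, 86--112.

\bibitem{Tao} T.~Tao, Failure of the $L^1$ pointwise and maximal ergodic theorems for the free group, \emph{Forum Math. Sigma} 3 (2015), e27.

\end{thebibliography}

\end{document}
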